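# A Short Proof of the Competitive Ratio of Predictive Rate Allocation over Heterogeneous Wireless Interfaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—ElAzzouni, Ekici and Shroff stated a competitive ratio for Averaging Fixed Horizon Control (AFHC) in discounted-rate utility maximization with a metered cellular interface. Their setting has equally weighted flows, discount factors below one, bounded capacities that are predicted exactly w slots ahead, and a concave non-decreasing utility that vanishes at zero, has bounded slope and exceeds the cellular cost. We give a short, self-contained proof of their bound for every finite horizon, with planning windows cut off at the horizon. The proof replaces the utility by its chords at the offline optimum, so that each slot's transmissions can be valued separately. It needs no sensitivity analysis and no comparison of online and offline states. It also sharpens the bound, and it avoids a step of the original argument that fails at the end of the horizon.**

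## I. Introduction

A phone can send traffic over a cellular link, which is reliable but metered, or over a secondary link, which is free but intermittent. ElAzzouni, Ekici and Shroff [1] modeled this choice with the discounted rates of [2], and applied the AFHC algorithm of [3] to it. Their main theorem says that, under mild conditions, AFHC with w slots of look-ahead loses only an O(1/(w+1)) fraction of the offline reward. This paper addresses the following question: **Is there a direct reason for this guarantee?**

The existing approach is to **compare trajectories**. It was developed for switching costs in [3], and AFHC has since been analyzed with noisy predictions [4] and on multiple timescales [5]. In this spirit, [1] differentiates the reward of a planning window with respect to its initial state, sums the resulting differences between online and offline states, and inverts the state recursion to bound the offline states by the offline reward.

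We instead **value transmissions**. A planner that sees only the next j slots misses a fraction $\beta^j$ of the effect of a transmission, and AFHC is the average of planners with $j=1,\ldots,w+1$. The bound is the resulting geometric series. Under the assumptions of [1], restated in Theorem 1, and with windows cut off at the horizon, our contributions are as follows:

1) We prove the main theorem of [1] from two short lemmas, using only monotonicity, concavity and geometric sums.

2) The same argument caps each term of the series at one, which gives a stronger bound.

3) The argument accounts for the end of the horizon. Lemma 1 of [1] omits a terminal term and can fail even at the offline optimum (Section VI). Our proof shows that the theorem is nevertheless true, with its stated constant.

The closest work is [1], and we know of no other proof of its theorem. We keep the averaging step of [3] and the elementary linear underestimate of the utility from [1], and prove both below. Splitting a concave reward into additive shares is also an old idea: it appears as supporting prices for fractionally subadditive valuations [6], [7]. Here we apply it to time slots. No result of these papers is assumed.

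## II. System Model

*A. Channel Model:* There are N flows and T slots. In slot t, flow i is given rate $x_i[t]$ on a free secondary interface of capacity $c[t]$. It is also given rate $y_i[t]$ on a cellular interface of capacity $y_c>0$ and unit price $p_c\ge0$. At time t the scheduler knows $c[t],\ldots,c[t+w]$.

*B. Flow Utility:* Flow i has a discount factor $\beta_i\in[0,1)$, and $\beta_{\max}=\max_i\beta_i$. Its utility in slot t is $U(R_i[t])$, where U is concave and non-decreasing.

**Definition 1.** *(Discounted Rate): Let $R_i[0]=0$ and $R_i[t]=\beta_iR_i[t-1]+(1-\beta_i)(x_i[t]+y_i[t])$. Equivalently, with $0^0=1$,*

$$R_i[t]=\sum_{s=1}^{t}a_i(s,t)\,(x_i[s]+y_i[s]),\qquad a_i(s,t)=(1-\beta_i)\beta_i^{t-s}. \tag{1}$$

This is the rate used in the algorithm and the analysis of [1], where it is introduced as an approximation of a normalized average. The remark at the end of Section V covers the normalized average too.

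## III. Problem Formulation

The offline problem, with unit flow weights, is

$$\textbf{P1}:\quad\max\ \sum_{t=1}^{T}\sum_{i=1}^{N}\big(U(R_i[t])-p_cy_i[t]\big) \tag{2}$$

subject to

$$\sum_i x_i[t]\le c[t],\qquad\sum_i y_i[t]\le y_c,\qquad x_i[t],y_i[t]\ge0\qquad\text{for all } i,t. \tag{3}$$

We write Reward(·) for the objective (2), which is a concave function of the allocation. Let OPT be a maximizer, with rates $x_i^*,y_i^*,R_i^*$. Each constraint involves a single slot, so an allocation stays feasible when any of its slots are left idle. If $U(0)=0$, idling throughout shows that $\mathrm{Reward(OPT)}\ge0$.

## IV. Online Predictive Rate Allocation

*A. Fixed Horizon Control:* For $k=0,\ldots,w$, the planner FHC$^{(k)}$ partitions the horizon into the windows

$$\{\tau,\ldots,\tau+w\}\cap\{1,\ldots,T\},\qquad\tau\in\mathbb Z,\quad\tau\equiv k\pmod{w+1}. \tag{4}$$

At the start of each window, given its own past allocations, it maximizes the reward earned in that window subject to (3). Ties are broken arbitrarily.

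*B. Averaging Fixed Horizon Control:* In every slot, AFHC uses the mean of the allocations of these $w+1$ planners.

## V. Competitive Ratio of AFHC

**Definition 2.** *(Competitive Ratio): An algorithm ALG has competitive ratio at least γ if $\mathrm{Reward(ALG)}\ge\gamma\,\mathrm{Reward(OPT)}$ for every admissible capacity sequence.*

**Theorem 1.** *In the model of Sections II–IV, put $M=y_c+c_{\max}$ and assume:*

- *A1: $U(0)=0$, and $U(r)>p_cr$ for $0<r\le M$.*
- *A2: The slopes of U on $[0,M]$ are at most G.*
- *A3: $c[t]\le c_{\max}$ for all t.*

*Let*

$$D=\min\left(\frac{U(y_c)-p_cy_c}{y_c},\ \frac{U(M)-p_cy_c}{M}\right)>0,\qquad\delta_j=\frac{G\beta_{\max}^{\,j}}{D}. \tag{5}$$

*Then, for every $T\ge1$ and $w\ge0$, AFHC satisfies*

$$\textit{Competitive Ratio}\ \ge\ 1-\frac1{w+1}\sum_{j=1}^{w+1}\min(1,\delta_j)\ \ge\ 1-\frac1{w+1}\,\frac{G\beta_{\max}}{D(1-\beta_{\max})}. \tag{6}$$

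The last expression is the bound of [1, Theorem 1]. Its loss term is linear in G/D, whereas the loss term of the middle expression is only logarithmic in G/D (Section VI).

The proof rests on one construction. Let $q_i[t]=U(R_i^*[t])/R_i^*[t]$ be the chord slope of U at the optimum, with $q_i[t]=0$ if $R_i^*[t]=0$. Then $q_i[t]\le G$, and concavity gives

$$U(r)\ge q_i[t]\,r\quad\text{for }0\le r\le R_i^*[t],\qquad\text{with equality at }r=R_i^*[t]. \tag{7}$$

Put $z_i[s]=x_i^*[s]+y_i^*[s]$. At these slopes, the net value that OPT's transmissions in slot s produce within j slots is

$$v_s(j)=\sum_{i}\Big(z_i[s]\sum_{t=s}^{\min(s+j-1,\,T)}a_i(s,t)\,q_i[t]\ -\ p_cy_i^*[s]\Big). \tag{8}$$

Let $V_j=\sum_{s=1}^Tv_s(j)$. By (1) and the equality in (7), $V_T=\mathrm{Reward(OPT)}$. The first lemma compares AFHC with the numbers $V_j$, and the second compares these numbers with OPT.

**Lemma 1.** $\displaystyle\mathrm{Reward(AFHC)}\ge\frac1{w+1}\sum_{j=1}^{w+1}\max(V_j,0).$

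*Proof.* Fix a window W of FHC$^{(k)}$, with τ as in (4), and let $j_k(s)=\tau+w+1-s$ for $s\in W$. One feasible plan for W copies OPT in the slots $S=\{s\in W:V_{j_k(s)}>0\}$ and idles in the others. Whatever was sent before W, this plan gives flow i at time $t\in W$ a discounted rate of at least

$$r=\sum_{s\in S,\ s\le t}a_i(s,t)\,z_i[s].$$

Since $r\le R_i^*[t]$, monotonicity and (7) show that the utility is at least $q_i[t]\,r$. Summing over i and $t\in W$ and subtracting the cellular cost, the plan earns at least $\sum_{s\in S}v_s(j_k(s))$ in W. So does FHC$^{(k)}$, which picks the best plan.

Now sum over all windows and all k. For a fixed slot s, the number $j_k(s)$ takes each value $1,\ldots,w+1$ exactly once as k varies. Hence

$$\sum_{k=0}^{w}\mathrm{Reward}(\mathrm{FHC}^{(k)})\ \ge\sum_{j\le w+1:\ V_j>0}\ \sum_{s=1}^Tv_s(j)=\sum_{j=1}^{w+1}\max(V_j,0).$$

Since Reward is concave, AFHC earns at least the mean reward of the planners. □

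**Lemma 2.** *If $j\ge1$ and $\delta_j\le1$, then $V_j\ge(1-\delta_j)\,\mathrm{Reward(OPT)}$.*

*Proof.* The function $U(z)-p_c\min(z,y_c)-Dz$ is concave on $[0,y_c]$ and on $[y_c,M]$. By (5) it is non-negative at $0$, $y_c$ and $M$, and hence on all of $[0,M]$. Thus $z=z_i[s]$ and $y=y_i^*[s]\le\min(z,y_c)$ satisfy

$$G\beta_i^jz\le\delta_jDz\le\delta_j\big(U(z)-p_cy\big).$$

Also $Gz\ge U(z)\ge\delta_jU(z)$. Subtracting $\beta_i^n$ times this inequality gives, for every $n\ge1$,

$$Gz\,(\beta_i^j-\beta_i^n)\le\delta_j\big((1-\beta_i^n)\,U(z)-p_cy\big). \tag{9}$$

Let OPT′ copy OPT in the slots $s\le T-j$ and idle afterwards. Only these slots can have $v_s(j)\ne v_s(T)$. Therefore

$$\begin{aligned}
V_T-V_j&\overset{(a)}{\le}\sum_i\sum_{s\le T-j}G\,z_i[s]\,\big(\beta_i^j-\beta_i^{T-s+1}\big)\\
&\overset{(b)}{\le}\delta_j\sum_i\sum_{s\le T-j}\Big(\big(1-\beta_i^{T-s+1}\big)\,U(z_i[s])-p_cy_i^*[s]\Big)\\
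&\overset{(c)}{\le}\delta_j\,\mathrm{Reward(OPT')}\ \le\ \delta_j\,\mathrm{Reward(OPT)}.
\end{aligned}$$

Here (a) uses $q_i[t]\le G$ and sums $a_i(s,t)$ over $t=s+j,\ldots,T$, and (b) is (9). Step (c) is Jensen's inequality. Indeed, $\sum_sa_i(s,t)\le1$ and $U(0)=0$, so the utility of flow i at time t under OPT′ is at least $\sum_{s\le\min(t,T-j)}a_i(s,t)\,U(z_i[s])$. Summing over t and using $\sum_{t=s}^Ta_i(s,t)=1-\beta_i^{T-s+1}$ gives (c). □

*Proof of Theorem 1.* For every j,

$$\max(V_j,0)\ge\big(1-\min(1,\delta_j)\big)\,\mathrm{Reward(OPT)}.$$

This is Lemma 2 if $\delta_j\le1$, and otherwise the right side is zero. Lemma 1 now gives the first inequality in (6). The second follows from $\sum_{j\ge1}\beta_{\max}^{\,j}=\beta_{\max}/(1-\beta_{\max})$. □

*Remark (Normalized Rates).* Theorem 1 also holds if the reward and the planners both use the normalized average of [1, Definition 1]. This multiplies $a_i(s,t)$ by $\lambda_i[t]=1/(1-\beta_i^{t+1})$, or by $\lambda_i[t]=1/(1-\beta_i^t)$ if the average starts at slot 1. The weights in each rate remain non-negative with sum at most one, so Lemma 1 and the use of Jensen's inequality are unaffected.

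In Lemma 2, fix i and $s\le T-j$, and put $n=T-s+1$. The weights for $t=s+j,\ldots,T$ now sum to $\lambda(\beta_i^j-\beta_i^n)$, where $\lambda\ge1$ is a weighted mean of the corresponding $\lambda_i[t]$ (take $\lambda=1$ if $\beta_i=0$). Since $\lambda_i[t]$ is non-increasing in t, the weights for $t=s,\ldots,T$ sum to some $K\ge\lambda(1-\beta_i^n)$. Multiplying (9) by λ gives

$$Gz\,\lambda(\beta_i^j-\beta_i^n)\le\delta_j\big(K\,U(z)-p_cy\big),$$

which is step (b) for the new weights.

## VI. Numerical Examples

The proof does not depend on this section. In all examples there is one flow, with $c[t]=c_{\max}=0$, $y_c=1$ and $U(r)=r$. Thus $G=1$ and $D=1-p_c$.

*A. The Terminal Term:* Take $\beta=1/2$, $p_c=0.6$ and $T=2$. The reward is $0.15\,y[1]-0.1\,y[2]$. So OPT transmits only in slot 1, earns 0.15, and has $R^*[1]=1/2$.

Lemma 1 of [1] asserts that the reward is at least $D\sum_{t\le T}R^*[t]$, and the final step of [1] needs it to be at least $D\sum_{t<T}R^*[t]$. Even the smaller quantity is 0.2 here. The cause is that summing inequality (22) of [1] leaves a term $-p_c\beta R[T]/(1-\beta)$, which is missing from (23) there.

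*B. The Conventions:* The planners must optimize the reward by which they are judged, or the bound of [1] fails for large w. If the windows in Example A ran past T, AFHC would send $w/(w+1)$ in both slots, and its ratio would be below 1/3 for every w. If instead $T=1$, and the planners used (1) while the reward used the normalized average, then AFHC would send nothing although the optimum is positive.

*C. Dependence on G/D:* For $\beta_{\max}>0$, let $J=\lfloor\ln(G/D)/\ln(1/\beta_{\max})\rfloor$. Then $\delta_{J+1}<1$, so in any instance (6) gives a ratio of at least

$$1-\frac{J+1/(1-\beta_{\max})}{w+1}.$$

The term J cannot be removed. In the single-flow example, let $0<\beta<1$, let D not be an integer power of β, and let $w\ge J$. A planner with j slots left in its window transmits exactly when $1-\beta^j>p_c$, that is, when $j>J$. Hence AFHC sends $1-J/(w+1)$ in every slot $s\le T-w$, while OPT sends 1 in all but the last J slots. The ratio of their rewards tends to $1-J/(w+1)$ as $T\to\infty$.

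## VII. Conclusion

We have proved the competitive ratio stated in [1], under its assumptions and in a sharper form, by splitting the offline reward among time slots along the chords of the utility. Averaging the planners collects these shares (Lemma 1), and the part that lies more than j slots ahead is at most a geometrically small fraction of the optimum (Lemma 2). The argument depends on the averaging in AFHC, and it gives no guarantee for the Receding Horizon Control algorithm also considered in [1].
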